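# Positive Dependency Graphs beyond Tightness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Lifschitz proved that the pointwise stable models of a propositional theory are stable if its strictly positive dependency graph has no infinite paths. We extend this theorem to theories with cycles, using a new graph that coincides with theirs when theirs is acyclic. The stability of a model can be checked one strongly connected component of the new graph at a time, provided that no path visits infinitely many components. For finite theories the proviso always holds, the same graph serves for loops and for splitting, and its components can be computed in almost linear time. We also prove a converse, up to strong equivalence, for theories in which componentwise checking remains correct after compatible facts and one-premise rules are added.

## 1 Introduction

To confirm that a model is stable, one has to rule out each of its proper subsets. Positive dependency graphs tell us when most of that work can be skipped. Fages (1994) showed that the models of the completion of a tight program are stable, and Lin and Zhao (2004) found what must be added to the completion when the graph has cycles.

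For arbitrary propositional formulas, two graphs are in use. The larger one, $G^{pnn}$, appears in the theorem on loop formulas (Ferraris et al. 2006) and in theorems on splitting (Ferraris et al. 2009; Harrison and Lifschitz 2016). Fandinno and Lifschitz (2023) proved that the smaller one, $G^{sp}$, suffices for supported and pointwise stable models, as long as it has no infinite paths. Their result covers, for instance, the theory

$$p\to q,\qquad ((q\to r)\to r)\to p. \tag{1}$$

They also showed, using the similar theory

$$p\to q,\qquad ((q\to p)\to p)\to p, \tag{2}$$

that the theorems on loops and splitting are false for $G^{sp}$. Thus a single cycle in $G^{sp}$, even a self-loop, puts a theory outside the scope of their theorems.

In this note we define an intermediate graph $G^{th}$ and prove the following.

1. If no path of $G^{th}$ visits infinitely many strongly connected components, then every model that is not stable has an unfounded set inside one component (Theorem 1). Both theorems of Fandinno and Lifschitz follow as special cases. For finite theories we also strengthen the theorems on loops and splitting, in some cases with exponentially fewer loops.
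2. The components of $G^{th}$ cannot be made smaller on the basis of the syntactic information from which the graph is built (Theorem 2).
3. The hypothesis of Theorem 1 is necessary, up to strong equivalence, if its conclusion is to survive the addition of facts and one-premise rules compatible with the graph (Theorem 3). For a formula without repeated atoms, in which $\bot$ is used only for negation, it is necessary as it stands (Theorem 4).
4. For a finite theory of size $N$, the components can be computed in time $O(N\log N)$ (Theorem 5).

The three graphs differ only in the presence of nested implications. For ordinary disjunctive programs, Theorem 1 gives a finer decomposition once a model is fixed (Section 4.5).

Several ideas used here come from earlier work. Ferraris et al. (2009) disregard subformulas in which no intensional predicate occurs strictly positively; we apply a test of this kind to each component separately. Adding edges bottom-up as components grow is the idea behind the elementary subgraphs of Gebser et al. (2011) and the hypergraph algorithm of Allamigeon (2014). Our threaded loops are patterned on elementary loops, which are defined for disjunctive programs and remain sharper than ours on that class. Other refinements of positive dependency discard edges whose conditions are false or unsatisfiable (Erdem and Lifschitz 2003; Fandinno and Lierler 2023; Fandinno et al. 2024). Our construction can discard an edge even in a model that satisfies every subformula. Theorem 3 is in the tradition of characterizing the programs that can be rewritten in a given syntactic class (Eiter et al. 2004; Pührer et al. 2008), and its test programs are those of Lifschitz et al. (2001).

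## 2 Review: Stable Models and Unfounded Sets

Formulas are formed from atoms and $\bot$ by $\land$, $\lor$, $\to$, and $\neg F$ abbreviates $F\to\bot$. A *theory* is a set of formulas, possibly infinite. Interpretations are sets of atoms. The *reduct* $F^I$ results from putting $\bot$ in place of the maximal subformulas of $F$ that are false in $I$. A model $I$ of $T$ is *stable* if no proper subset of $I$ satisfies $T^I=\{F^I:F\in T\}$ (Ferraris 2005).

For $Y\subseteq I$, we write $I\models_Y F$ if $I\setminus Y$ satisfies $F^I$, and similarly for theories. This is satisfaction in the logic of here-and-there:

- $I\models_Y A$ iff $A\in I\setminus Y$, and $I\not\models_Y\bot$;
- $\land$ and $\lor$ are treated as in classical logic;
- $I\models_Y F\to H$ iff $I\models F\to H$ and, if $I\models_Y F$, then $I\models_Y H$.

The relation $\models_\emptyset$ is classical satisfaction, and $I\models_Y F$ implies $I\models F$. Furthermore, $I\models_Y\neg F$ iff $I\not\models F$. Atoms that do not occur in $F$ have no effect on whether $I\models_Y F$. Two theories are *strongly equivalent* if they are satisfied by the same pairs $I,Y$ (Lifschitz et al. 2001; Ferraris 2005).

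A nonempty set $Y\subseteq I$ is *unfounded* for $T$ and $I$ if $I\models_Y T$. So a model is stable iff it has no unfounded sets. It is *pointwise stable* if it has no unfounded singletons.

An occurrence of a subformula is *strictly positive* if it lies in no antecedent, *positive* if it lies in an even number of antecedents, and *nonnegated* if it lies in the scope of no negation. The set of atoms with a strictly positive occurrence in $F$ is $\mathrm{SPos}(F)$. A *rule* of $T$ is a strictly positive occurrence of an implication $\mathit{Body}\to\mathit{Head}$ in a member of $T$. For every rule, $G^{sp}(T)$ has edges from the atoms of $\mathrm{SPos}(\mathit{Head})$ to the atoms of $\mathrm{SPos}(\mathit{Body})$. In $G^{pnn}(T)$, the edges go from $\mathrm{SPos}(\mathit{Head})$ to all atoms with a positive nonnegated occurrence in $\mathit{Body}$.

All atoms are vertices of each of these graphs, and of the other dependency graphs below; atoms not occurring in $T$ are isolated in the graphs of $T$. *Component* means strongly connected component. Paths may repeat vertices, self-loops count as cycles, and every atom is reachable from itself. A graph is *well-founded* if none of its paths visits infinitely many components. Graphs with finitely many edges are well-founded, and so are graphs without infinite paths.

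## 3 A Third Graph

The graph $G^{pnn}$ records the two ends of a descent through nested antecedents. We will record the atoms met along the way as well. The *threads* of a formula are the sequences of atoms defined as follows:

- the only thread of an atom $A$ is $A$, and $\bot$ has none;
- the threads of $F\land H$ and of $F\lor H$ are those of $F$ and those of $H$;
- the threads of $F\to H$ are those of $H$, and the sequences $A\sigma$ such that $A\in\mathrm{SPos}(H)$ and $\sigma$ is a thread of $F$.

The threads of a theory are those of its members. A thread is *even* or *odd* according to its length. For example, the threads of the second formula in (1) are $p$, $pr$, $prr$, $prrq$. A negation has no threads. (Threads are analogous to the enabling sequences in the arenas of Hyland and Ong 2000.)

By induction, the threads of length 1 are the strictly positive atoms. The longer threads of $T$ are the sequences $A\sigma$ such that, for some rule of $T$, $A\in\mathrm{SPos}(\mathit{Head})$ and $\sigma$ is a thread of $\mathit{Body}$. Nonempty prefixes of threads are threads. The last member of a thread of length $m$ comes from a nonnegated occurrence that lies in exactly $m-1$ antecedents. Consequently the threads of length 2 are the edges of $G^{sp}(T)$, and the ends of every even thread form an edge of $G^{pnn}(T)$.

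An even thread $A_1\dots A_mB$ is *active* in a graph if $A_1,\dots,A_m$ belong to one component of that graph. A graph is *closed* for $T$ if it has the edge $(A_1,B)$ for every active thread $A_1\dots A_mB$ of $T$. A thread active in a graph is active in every larger graph, so that intersections of closed graphs are closed. We define

$$G^{th}(T)=\text{the least graph that is closed for }T.$$

Every edge of $G^{th}(T)$ is formed by the ends of an active thread, because the edges of this kind already constitute a closed graph.

**Proposition 1.** *For any theory $T$, $G^{sp}(T)\subseteq G^{th}(T)\subseteq G^{pnn}(T)$. If $G^{sp}(T)$ is acyclic then $G^{th}(T)=G^{sp}(T)$.*

Indeed, threads of length 2 are always active, and $G^{pnn}(T)$ is closed. If $G^{sp}(T)$ is acyclic, then a longer thread active in it would begin with $AA$, which is a self-loop. So $G^{sp}(T)$ is closed in that case.

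For theory (1), the thread $prrq$ is not active, and $G^{th}=G^{sp}$. For theory (2), the thread $pppq$ is active, and $G^{th}$ has the edge $(p,q)$.

It will be useful to work with other graphs also. A graph $G$ *covers* $T$ if, for every thread $A_1\dots A_mB$ of $T$ that is active in $G$, the atom $B$ is reachable from $A_1$ in $G$. This is the same as saying that the reachability relation of $G$ is closed for $T$. Hence $G^{th}(T)$ covers $T$, and the ends of each of its edges are joined by a path in every graph that covers $T$.

## 4 What Can Be Done with the Third Graph?

### 4.1 Componentwise Stable Models

A model of $T$ is *$G$-stable* if none of its unfounded sets is contained in a component of $G$. Stable models are $G$-stable for every $G$.

**Theorem 1.** *If a well-founded graph $G$ covers a theory $T$, then every $G$-stable model of $T$ is stable. In particular, this holds for $G=G^{th}(T)$ whenever that graph is well-founded, and thus for every finite $T$.*

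Suppose that $G^{sp}(T)$ has no infinite paths. Then it equals $G^{th}(T)$, and its components are singletons. In this case Theorem 1 says that pointwise stable models are stable, which is Theorem 2 of Fandinno and Lifschitz (2023).

Well-foundedness cannot be dropped. For the theory $\{p_{i+1}\to p_i:i\ge0\}$, all components are singletons, and the set of all $p_i$ is a pointwise stable model that is not stable.

### 4.2 Pointwise Stable Models and Supported Models

Even the conclusion about pointwise stability now holds under a weaker assumption. Let $G^{pw}(T)$ have the edge $(A,B)$ whenever $B\ne A$ and $T$ has an even thread of the form $A\dots AB$. If this graph has no infinite paths, then its components are singletons and it covers $T$. Therefore:

**Corollary 1.** *If $G^{pw}(T)$ has no infinite paths, then every pointwise stable model of $T$ is stable.*

When $G^{sp}(T)$ has no infinite paths, it equals $G^{pw}(T)$. To see that the corollary is strictly more general, compare the theory

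$$((r\to q)\to p)\to p,\quad ((p\to r)\to q)\to q,\quad ((q\to p)\to r)\to r \tag{3}$$

with

$$((r\to p)\to p)\to p,\quad ((p\to q)\to q)\to q,\quad ((q\to r)\to r)\to r. \tag{4}$$

They have the same graph $G^{sp}$, consisting of three self-loops. They also have the same graph $G^{pnn}$, in which $\{p,q,r\}$ is a component. The graph $G^{pw}$ of (3) has no edges, so that Corollary 1 applies to (3). On the other hand, $\{p,q,r\}$ is a pointwise stable model of (4) that is not stable. So no criterion that looks only at $G^{sp}$ and $G^{pnn}$ can give our conclusion for (3). The graph of Ferraris et al. (2009) does not help either, because every subformula of (3) has a strictly positive atom.

Now let $T$ consist of *nondisjunctive rules* $\mathit{Body}\to A$, where $\mathit{Body}$ is any formula. A model $I$ is *supported* if for each $A\in I$ some such member of $T$ has its body true in $I$.

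**Corollary 2.** *Let $T$ be a set of nondisjunctive rules such that $G^{th}(T)$ is well-founded. A supported model of $T$ is stable iff it has no unfounded set inside a component of $G^{th}(T)$ that contains an edge of $G^{sp}(T)$.*

If $G^{sp}(T)$ has no infinite paths, then there are no such components, and we obtain Theorem 1 of Fandinno and Lifschitz (2023).

### 4.3 Loops

For $Z\subseteq Y$, an *exit* from $Z$ in $Y$ is a thread whose last member is in $Y\setminus Z$ and whose other members are in $Z$. A nonempty set $Y$ is a *threaded loop* of $T$ if $T$ has an even exit in $Y$ from every nonempty proper subset of $Y$.

**Theorem 2.** *Let $T$ be any theory.*

*(a) A set $Y$ is a threaded loop of $T$ iff it is a minimal unfounded set for some theory $T'$ and some interpretation, where every thread of $T'$ is a thread of $T$.*

*(b) Every component of $G^{th}(T)$ is a threaded loop of $T$. Every finite threaded loop of $T$ induces a strongly connected subgraph of $G^{th}(T)$.*

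Thus threaded loops are exactly the sets that cannot be excluded as minimal unfounded sets by looking at threads, and each component of $G^{th}(T)$ is one of them.

**Corollary 3.** *A model of a finite theory $T$ is stable iff no threaded loop of $T$ is unfounded.*

Ferraris et al. (2006) associate with each set $Y$ a *loop formula*, which is violated by a model $I$ exactly when $Y\cap I$ is unfounded. Their theorem characterizes stability by the loop formulas of all sets that induce strongly connected subgraphs of $G^{pnn}$. By Corollary 3 and Theorem 2(b), $G^{pnn}$ can be replaced there by $G^{th}$.

The difference can be exponential. For $n\ge2$, take the formulas

$$a_i\to b_i,\qquad b_i\to a_i,\qquad ((a_k\to b_j)\to b_i)\to a_i \tag{5}$$

for all $i,j,k\in\{1,\dots,n\}$ with $j\ne i$ and $k\ne i$. Every nonempty subset of $\{a_1,\dots,a_n\}$ is strongly connected in $G^{pnn}$. But the threads $a_ib_ib_ja_k$ are not active in $G^{sp}$, so that $G^{th}=G^{sp}$. The components are the pairs $\{a_i,b_i\}$, and $3n$ loop formulas suffice.

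### 4.4 Splitting

**Corollary 4.** *Let $P,Q$ partition the atoms of a formula $F\land H$, with $\mathrm{SPos}(F)\subseteq P$ and $\mathrm{SPos}(H)\subseteq Q$. If no component of $G^{th}(\{F\land H\})$ meets both $P$ and $Q$, then the stable models of $F\land H$ are the common stable models of*

$$F\land\bigwedge_{A\in Q}(A\lor\neg A)\qquad\text{and}\qquad H\land\bigwedge_{A\in P}(A\lor\neg A).$$

This is the statement that Fandinno and Lifschitz (2023, Section 4.4) quote for $G^{pnn}$ and refute for $G^{sp}$.

### 4.5 Disjunctive Programs

Let $I$ be a model of a finite disjunctive program. Its reduct is classically equivalent to a set of clauses

$$B_1\land\dots\land B_l\to A_1\lor\dots\lor A_k, \tag{6}$$

one for each rule whose body is true in $I$. Here the $B_i$ are the positive body atoms, and the $A_j$ are the head atoms that belong to $I$. Let $G_I$ be the least graph that has all edges $(A_j,B_i)$ for each clause (6) whose head atoms lie in one component of $G_I$.

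**Corollary 5.** *A model $I$ of a finite disjunctive program is stable iff it is $G_I$-stable.*

So a disjunctive rule creates no dependencies until other rules have put its true head atoms into a common component. For instance, take the rules $r\to p\lor q$, $q\to p\lor r$, $p\to q\lor r$ and $I=\{p,q,r\}$. The usual graph of the reduct is strongly connected on $I$, whereas $G_I$ has no edges.

### 4.6 A Converse

Could the covering condition be replaced by something weaker? A theory may satisfy the conclusion of Theorem 1 accidentally, for example because its facts rule out the offending sets. We therefore ask that the conclusion persist when simple rules are added.

A *unary program* is a set of atoms and implications between atoms. It is *compatible* with $G$ if adding the edges of its graph $G^{sp}$ to $G$ gives a well-founded graph with the same components as $G$. We call $G$ *adequate* for $T$ if, for every unary program $\Pi$ compatible with $G$, all $G$-stable models of $T\cup\Pi$ are stable.

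**Theorem 3.** *A well-founded graph $G$ is adequate for a theory $T$ iff $T$ is strongly equivalent to a theory covered by $G$. If $T$ is finite, with $n\ge1$ atoms and size $N$, then that theory can be chosen to have size $O(n^2N)$ and no new atoms.*

In particular, if $G$ has no infinite paths, this describes the theories whose pointwise stable models are stable in every compatible unary context.

For many formulas no rewriting is needed. A formula is *read-once* if it is built from atoms by $\land,\lor,\to,\neg$ and no atom occurs in it twice. All formulas in (5) are read-once.

**Theorem 4.** *A well-founded graph is adequate for $\{F\}$, where $F$ is read-once, iff it covers $\{F\}$.*

Consequently, if $T$ consists of read-once formulas, then any well-founded graph that is adequate for each of them contains a path from $A$ to $B$ for every edge $(A,B)$ of $G^{th}(T)$.

No polynomial-time test can recognize adequacy for all formulas unless $\mathrm P=\mathrm{NP}$. Indeed, if $p,q$ do not occur in $F$, then the graph without edges is adequate for $\{\neg\neg F,\ q\to p\}$ iff $F$ is unsatisfiable. (Given a model $J$ of $F$ not containing $p,q$, add $p\to q$ and the facts $J$, and consider $J\cup\{p,q\}$.)

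### 4.7 Computing the Components

A theory can have exponentially many threads, but they do not have to be listed.

**Theorem 5.** *For a finite theory $T$ of size $N$, the components of $G^{th}(T)$ formed by its atoms can be computed in time $O(N\log N)$ on a random access machine. Deciding whether two atoms belong to the same component is P-complete under logspace reductions.*

By the first assertion and Theorem 1, stability can be checked in time $2^kN^{O(1)}$ when the components have at most $k$ atoms. The second assertion shows that, unless $\mathrm{NL}=\mathrm P$, no graph computable in logarithmic space, as $G^{sp}$ and $G^{pnn}$ are, always has the same components as $G^{th}$.

## 5 Proofs of Theorems

### 5.1 Theorem 1 and Its Corollaries

**Lemma 1.** *If $I\models F$, $Y\subseteq I$ and $\mathrm{SPos}(F)\cap Y=\emptyset$, then $I\models_Y F$.*

This is a form of Lemma F of Lifschitz and Yang (2013, Electronic Appendix C). It follows by induction on $F$. In the case of $H\to K$, if $I\models_Y H$ then $I\models H$, so that $I\models K$, and the induction hypothesis applies to $K$.

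The next lemma takes the place of Lemma 2 of Fandinno and Lifschitz (2023), which deals with removing a single atom.

**Lemma 2.** *Let $Z\subseteq Y\subseteq I$.*

*(a) If $I\models_Y F$ and $I\not\models_Z F$, then $F$ has an even exit from $Z$ in $Y$.*

*(b) If $I\models_Z F$ and $I\not\models_Y F$, then $F$ has an odd exit from $Z$ in $Y$.*

**Proof.** We prove both assertions by induction on $F$. For $\bot$ they are vacuous. For an atom $A$, the premise of (a) is impossible, and the premise of (b) means that $A\in Y\setminus Z$, so that $A$ is an odd exit. If a conjunction or disjunction satisfies one of the premises, then one of its two terms satisfies the same premise, and the threads of that term are threads of $F$.

Let $F$ be $H\to K$. Denote the sets $Y,Z$ by $U,V$, in the order for which $I\models_U F$ and $I\not\models_V F$. The first condition gives $I\models F$. The second then gives $I\models_V H$ and $I\not\models_V K$. Hence $I\models H$, and so $I\models K$.

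*Case 1:* $I\models_U K$. Then $K$ satisfies the same premise as $F$, and its threads are threads of $F$.

*Case 2:* $I\not\models_U K$. Then $I\not\models_U H$. So $H$ satisfies the premise of the other assertion, and it has an exit $\sigma$ of the opposite parity. Since $K$ fails for both $U$ and $V$, we have $I\not\models_Z K$. By Lemma 1, $\mathrm{SPos}(K)$ contains an atom $A\in Z$. The thread $A\sigma$ is the required exit. ∎

We say that $G$ *slices* $T$ if the following holds: whenever $I\models_Y T$ and $C$ is a component of $G$ from which no atom of $Y\setminus C$ is reachable, $I\models_{Y\cap C}T$.

**Lemma 3.** *If $G$ covers $T$, then $G$ slices $T$.*

**Proof.** Otherwise Lemma 2(a) gives, for some $Y$ and $C$ as in the definition, an even exit from $Y\cap C$ in $Y$. This thread is active in $G$. Hence its last member, which belongs to $Y\setminus C$, is reachable from $C$, a contradiction. ∎

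**Proof of Theorem 1.** Let $Y$ be unfounded for $T$ and $I$. There is a component $C$ that meets $Y$ and from which no atom of $Y\setminus C$ is reachable. Otherwise we could pass forever from one component meeting $Y$ to another, obtaining a path through infinitely many components. By Lemma 3, $Y\cap C$ is unfounded. So $I$ is not $G$-stable. ∎

**Proof of Corollary 2.** Let $I$ be supported, and let $C$ be a component of $G^{th}(T)$ containing no edge of $G^{sp}(T)$. By Theorem 1, it suffices to show that $C$ has no unfounded subset.

If $C$ had two atoms, it would contain an edge of $G^{th}(T)$, and hence all members of an active thread. The first two members would form an edge of $G^{sp}(T)$ in $C$. So $C$ is a singleton $\{A\}$. If $A\in I$, take a member $\mathit{Body}\to A$ of $T$ with $I\models\mathit{Body}$. Since $(A,A)$ is not an edge of $G^{sp}(T)$, Lemma 1 gives $I\models_{\{A\}}\mathit{Body}$. Hence $\{A\}$ is not unfounded. ∎

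**Proof of Corollary 4.** Both conditions on $I$ imply $I\models F\land H$ and $I\subseteq P\cup Q$, so assume this. Note that $I\models_Y A\lor\neg A$ iff $A\notin Y$. Thus a nonempty $Y\subseteq I$ is unfounded for the first displayed formula iff $Y\subseteq P$ and $I\models_Y F$. By Lemma 1 applied to $H$, this holds iff $Y\subseteq P$ and $Y$ is unfounded for $F\land H$. The second formula is treated symmetrically. So $I$ is stable for both formulas iff no subset of $P$ or of $Q$ is unfounded for $F\land H$. By Theorem 1, this is equivalent to the stability of $I$ for $F\land H$. ∎

**Proof of Corollary 5.** Replace each clause (6) by the formula $F_k$, where $F_1$ is $B_1\land\dots\land B_l\to A_1$ (just $A_1$ if $l=0$), and $F_{j+1}$ is $(F_j\to A_{j+1})\to A_{j+1}$. This formula is classically equivalent to (6). It equals its own reduct, because all its subformulas are true in $I$. So the new theory has the same unfounded sets for $I$ as the program.

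The even threads of $F_k$ are $A_kA_k\dots A_jA_j$ for $j\ge2$, and $A_kA_k\dots A_2A_2A_1B_i$. An active thread of the first kind lies within a component. An active thread of the second kind gives an edge of $G_I$. Thus $G_I$ covers the new theory, and Theorem 1 applies. ∎

### 5.2 Theorem 2

For a nonempty sequence $\sigma$ of atoms, define the formula $\langle\sigma\rangle$ as follows: $\langle A\rangle$ is $A$, and $\langle A\tau\rangle$ is $\langle\tau\rangle\to A$. The threads of $\langle\sigma\rangle$ are the nonempty prefixes of $\sigma$.

**Lemma 4.** *Let $\sigma$ be a sequence of elements of $I$ of even length, and let all its members except possibly the last belong to $Y\subseteq I$. Then $I\models_Y\langle\sigma\rangle$ iff the last member belongs to $Y$.*

**Proof.** All subformulas of $\langle\sigma\rangle$ are true in $I$, so that it is evaluated classically in $I\setminus Y$. There every consequent is false. Hence the value of $\langle\sigma\rangle$ is the value of the last member negated an odd number of times. ∎

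**Proof of Theorem 2.** (a) Let $Y$ be a minimal unfounded set for $T'$ and $I$, and let $Z$ be a nonempty proper subset of $Y$. Some $F\in T'$ has $I\models_Y F$ and $I\not\models_Z F$. By Lemma 2(a), there is an even exit from $Z$ in $Y$ among the threads of $T'$, and hence of $T$.

Conversely, let $Y$ be a threaded loop. Take $I=Y$, and let $T'$ consist of the formulas $\langle\sigma\rangle$ for all even threads $\sigma$ of $T$ with members in $Y$. Every thread of $T'$ is a thread of $T$. By Lemma 4, $Y$ is unfounded. By the same lemma, applied to an even exit from $Z$, no nonempty proper subset $Z$ of $Y$ is unfounded.

(b) Suppose that a nonempty proper subset $Z$ of a component $C$ has no even exit in $C$. Delete from $G^{th}(T)$ all edges from $Z$ to $C\setminus Z$; there is at least one. We claim that the resulting graph $G'$ is closed, contrary to the minimality of $G^{th}(T)$.

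Let $A_1\dots A_mB$ be active in $G'$. Then $(A_1,B)$ is an edge of $G^{th}(T)$. If it was deleted, then $A_1\in Z$ and $B\in C\setminus Z$. The component of $A_1$ in $G'$ is contained in $C$, and therefore in $Z$. So the thread is an even exit from $Z$ in $C$, which is impossible.

Now let $Y$ be a finite threaded loop. Since $Y$ is finite, we can choose a component $C$ that meets $Y$ and from which no atom of $Y\setminus C$ is reachable. An even exit from $Y\cap C$ in $Y$ would give an edge from $C$ to $Y\setminus C$. So there is no such exit, and $Y\subseteq C$. It follows that every even exit from a nonempty proper subset $Z$ of $Y$ is active, and gives an edge from $Z$ to $Y\setminus Z$. Hence $Y$ induces a strongly connected subgraph. ∎

**Proof of Corollary 3.** A model that is not stable has a minimal unfounded set. Indeed, if it contains an atom not occurring in $T$, then that atom forms one, and otherwise the model is finite. Apply Theorem 2(a) with $T'=T$. ∎

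### 5.3 Theorems 3 and 4

**Lemma 5.** *If a well-founded graph $G$ is adequate for $T$, then $G$ slices $T$.*

**Proof.** Let $I\models_Y T$, let no atom of $Y\setminus C$ be reachable from the component $C$, and put $Z=Y\cap C$. If $Z$ is empty, the claim is that $I\models T$, which is true. Otherwise consider the unary program

$$\Pi=(I\setminus Y)\cup\{A\to B: A\in Z,\ B\in Y\}.$$

Its edges go from $Y$ to $Z$. Those that start in $Z$ lie inside $C$, and affect neither the components nor well-foundedness. Let $W$ be the set of atoms reachable from $C$ in $G$. Each remaining new edge leads into $W$ from outside, and no edge, old or new, leaves $W$. So these edges lie on no cycle, and a path uses at most one of them, once. Hence $\Pi$ is compatible with $G$.

The set $Y$ is unfounded for $T\cup\Pi$ and $I$, so that $I$ is a model of $T\cup\Pi$ that is not stable. By adequacy, it has an unfounded set $U$ inside one component. The facts of $\Pi$ force $U\subseteq Y$. Since $U$ is nonempty, the implications force $Z\subseteq U$. Hence $U\subseteq C$, and $U=Z$. ∎

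**Lemma 6.** *If $G$ slices $T$, then $T$ is strongly equivalent to a theory $T'$ covered by $G$.*

**Proof.** For $F\in T$ and a component $C$ containing an atom of $T$, let $F_C$ result from $F$ by replacing each atom $A\notin C$ with $\neg\neg A$. By induction on $F$,

$$I\models_Y F_C\quad\text{iff}\quad I\models_{Y\cap C}F. \tag{7}$$

Let $E$ be the set of atoms of $T$ that lie outside $C$ and are reachable from $C$. Then

$$I\models_Y T\ \text{ and }\ Y\cap E=\emptyset\quad\text{imply}\quad I\models_Y F_C. \tag{8}$$

To see this, remove from $Y$ the atoms not occurring in $T$, and use slicing and (7).

The pairs $I,Y$ are the assignments of one of three values to each atom, and they form a compact product space. The pairs satisfying a given formula form a set that is both open and closed. By compactness, (8) remains true with $E$ replaced by a finite subset $S_{F,C}$. For finite $T$ we take $S_{F,C}=E$.

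Let $T'$ consist of the following formulas, for all $F\in T$, all $C$ as above, and all atoms $A,B$ of $T$ that lie in different components:

$$\neg\neg F, \tag{9}$$

$$(((F\to A)\to A)\to B)\to B, \tag{10}$$

$$\Big(\bigwedge_{D\in S_{F,C}}(D\lor\neg D)\Big)\to F_C. \tag{11}$$

If $S_{F,C}$ is empty, (11) is understood as $F_C$.

*$G$ covers $T'$.* Formula (9) has no threads. The even threads of (10) are $BB$ and sequences beginning with $BBAA$. The ends of the first coincide, and the others are not active. All threads of $F_C$ lie within $C$. The remaining threads of (11) have the form $A'D$ with $A'\in C$ and $D\in S_{F,C}$, and $D$ is reachable from $A'$.

*If $I\models_Y T$ then $I\models_Y T'$.* This is clear for (9). For (10), apply twice the fact that $I\models_Y H$ implies $I\models_Y(H\to A)\to A$. Formula (11) is true in $I$, because $F_C$ is classically equivalent to $F$. If its antecedent holds for $I,Y$, then $Y\cap S_{F,C}=\emptyset$, and so its consequent holds by the choice of $S_{F,C}$.

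*If $I\models_Y T'$ then $I\models_Y T$.* We may assume that all atoms of $Y$ occur in $T$. Take $F\in T$. If $Y$ is empty, use (9). If $Y$ contains atoms $A,B$ from different components, use (10) and the fact that, for $A\in Y$, $I\models_Y(H\to A)\to A$ iff $I\models_Y H$. In the remaining case, $Y$ is a nonempty subset of a component $C$. Then the antecedent of (11) holds, and (7) gives $I\models_Y F$. ∎

**Proof of Theorem 3.** The "only if" part follows from Lemmas 5 and 6, and the size bound is clear from (9)–(11).

Conversely, let $T$ be strongly equivalent to a theory $T'$ covered by $G$, and let $\Pi$ be compatible with $G$. The graph $G\cup G^{sp}(\Pi)$ is well-founded and has the same components as $G$. It covers $T'\cup\Pi$, because the even threads of $\Pi$ are the edges of $G^{sp}(\Pi)$. By Theorem 1, the $G$-stable models of $T'\cup\Pi$ are stable. The theory $T\cup\Pi$ has the same models and the same unfounded sets. ∎

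**Lemma 7.** *Let $\sigma$ be a thread of a read-once formula $F$, and let $X$ be the set of its members. There is a set $I\supseteq X$ of atoms of $F$ such that, for all $Y\subseteq X$, $I\models_Y F$ iff $I\models_Y\langle\sigma\rangle$.*

**Proof.** The two arguments of a connective in a read-once formula share no atoms. By induction, every read-once formula therefore has both a model and a countermodel consisting of its own atoms.

The lemma is proved by induction on $F$. It is trivial for atoms, and negations have no threads. If $\sigma$ is a thread of a conjunctive term of $F$, extend the set given by the induction hypothesis by a model of the other term. For a disjunctive term, use a countermodel of the other term. If $F$ is $H\to K$ and $\sigma$ is a thread of $K$, use a model of $H$.

It remains to consider $F=H\to K$ and $\sigma=A\tau$, where $A$ is a thread of $K$ and $\tau$ is a thread of $H$. Let $I$ be the union of the sets given by the induction hypothesis for $K,A$ and for $H,\tau$. For $Y\subseteq X$, the formula $K$ has the same value for $I,Y$ as $A$, and $H$ has the same value as $\langle\tau\rangle$. This includes the case $Y=\emptyset$. Hence $H\to K$ has the same value as $\langle\tau\rangle\to A$. ∎

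**Proof of Theorem 4.** The "if" part follows from Theorem 3. Suppose that $G$ does not cover $\{F\}$. Then $F$ has an even thread $A_1\dots A_mB$ such that $A_1,\dots,A_m$ lie in a component $C$ from which $B$ is not reachable. Take $X$ and $I$ from Lemma 7, so that $X\setminus C=\{B\}$. By Lemma 4, $I\models_X F$ and $I\not\models_{X\cap C}F$. Thus $G$ does not slice $\{F\}$, and by Lemma 5 it is not adequate. ∎

### 5.4 Theorem 5

*An auxiliary graph.* Let $\Gamma$ have as vertices the atoms of $T$, the strictly positive occurrences of subformulas in $T$, and an additional vertex $b_R$ for each rule $R$. It has edges from each atom to its strictly positive occurrences, from each such occurrence of a subformula to its parent in the parse tree, and from each rule $R$ to $b_R$. The atoms that reach $b_R$ without passing through another atom are exactly the strictly positive atoms of the head of $R$.

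Further edges are added as long as possible, by the following rule:

> (∗) Add $(b_R,B)$ if the body of $R$ has an odd thread that ends with $B$ and whose other members lie in the component of $b_R$.

The bodies of different rules are disjoint, so that $\Gamma$ has size $O(N)$. We claim that reachability between atoms is the same in $\Gamma$ as in $G^{th}(T)$.

For one direction, let $A_1\dots A_mB$ be an even thread arising from a rule $R$, with $A_1,\dots,A_m$ in one component of $\Gamma$. If $m\ge3$, then $b_R$ lies on a path from $A_1$ to $A_2$, and hence in that component. Whether $m=1$ or $m\ge3$, (∗) gives the edge $(b_R,B)$, and $B$ is reachable from $A_1$. Thus reachability in $\Gamma$ is closed for $T$, and includes $G^{th}(T)$.

For the other direction we show, by induction on the order of additions, that for each edge $(b_R,B)$ the atom $B$ is reachable in $G^{th}(T)$ from every strictly positive atom $A$ of the head of $R$. For threads of length 1 in (∗) this is clear. Otherwise let the thread be $A_2\dots A_mB$. Let $A_1$ be the last atom on a path from $A_2$ to $b_R$ in the graph built so far. It is strictly positive in the head of $R$, and lies in the component of $b_R$. By the induction hypothesis, $A_1,\dots,A_m$ lie in one component of $G^{th}(T)$. So that graph has the edge $(A_1,B)$, and a path from $A$ through $A_2$ and $A_1$ to $B$. This proves the claim.

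*The algorithm.* We use the path-based algorithm for strong components (Gabow 2000). It groups vertices into classes and maintains a path of classes. At each step it follows an unexamined edge from the last class, contracting a cycle into a new last class if one is closed. When the last class has no unexamined edges, it is output as a component.

Edges of the form (∗) are generated during the run. In the body of a rule $R$, call

- an occurrence of an atom *marked* if that atom is in the class of $b_R$;
- an implication *open* if its consequent has a marked strictly positive occurrence of an atom;
- an occurrence *exposed* if all implications of the body that contain it in the antecedent are open.

We add $(b_R,B)$ as soon as a positive occurrence of $B$ is exposed. This is (∗), with classes in place of components. The three properties change only from false to true, so that propagating them up and down the parse trees takes time $O(N)$ in total.

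After initialization, new marks in the body of $R$ appear only when the class of $b_R$ grows, and at that moment it is the last class of the path. So no edge is ever added to a class that has been output, and the run is a legitimate run on the final graph. Each added edge is required by (∗). At the end the classes are the components, so that no required edge is missing. Thus the final graph is $\Gamma$.

To detect new marks, store the pair $(A,b_R)$ at both of its vertices, for each occurrence of $A$ in the body of $R$. The weight of a class is the number of its vertices and stored pairs. When two classes are merged, scan the lighter one, relabel its vertices, and test its pairs. The weight of the class containing an item at least doubles each time that item is scanned. The total time is therefore $O(N\log N)$.

*Hardness.* Deciding whether an atom is derivable from a set of facts $x$ and rules $y\land z\to x$ is P-complete (Cook 1974). Take a new atom $t$, and let $T$ contain

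- $t\to x$ for every original atom $x$;
- $x\to t$ for every fact $x$;
- $\langle t\,t\,y\,t\,z\,x\rangle$ for every rule $y\land z\to x$.

The even threads are the corresponding sequences $xt$, $tx$, $tt$, $ttyt$ and $ttytzx$. By induction on derivations, every derivable atom lies in the component of $t$ in $G^{th}(T)$. Conversely, the graph with the edge $(t,t)$, all edges $(x,t)$, and the edges $(t,x)$ for derivable $x$ is closed for $T$. So an original atom lies in the component of $t$ iff it is derivable. Membership in P follows from the algorithm above. ∎

## 6 Conclusion

For finite propositional theories there is no need to choose between a small graph for completion and a large graph for loops and splitting. The graph $G^{th}$ serves all these purposes, and it is acyclic exactly when $G^{sp}$ is. An occurrence of an atom deep in the body of a rule creates a dependency only when atoms from all the consequents guarding it fall into one component.

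The proofs of Lemmas 1–3 apply without change to conjunctions and disjunctions of arbitrary arity, so that Theorem 1 holds for infinitary formulas as well. We have not addressed first-order formulas, for which one would like to compute the components without grounding.
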